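# Exact Distribution-Free Tests of Composite Hypotheses for the Regression Function of Binary Classification: Existence and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single candidate regression function of binary classification can be tested with an exactly prescribed type I error probability, whatever the input distribution. We determine when this remains possible if the hypothesis has unknown parameters, and what it costs. For a general model class we identify the alternatives that exact tests can detect and the largest local slope of their power. One exact test attains both limits. For analytic models with continuous inputs there is a dichotomy: either every exact test is powerless, or the model is linear-fractional and an exact test is consistent outside a finite-dimensional family. If the link of a generalized linear model is analytic off a finite set, then nontrivial exact tests exist if and only if the link is piecewise rational. This excludes logit and probit. In contrast, for a uniformly dense family of links, each coefficient has a test that is exact for every sample size and asymptotically efficient.

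## I. Introduction

The regression function of binary classification determines the conditional law of the labels. Hence one can simulate labels from a candidate function and rank the observed sample among the simulated ones. Csáji and Tamás developed this idea into tests whose type I error probability is exactly $\alpha$ for every sample size and every input distribution [1], [2]. Their later work bounds the size of the resulting confidence regions [3].

These tests need a fully specified candidate. Model validation and inference on a single coefficient both leave parameters unspecified. Rejecting a class when all of its members are rejected is valid, but it is conservative in general. We ask whether exactness itself survives.

Let $\mathbb X\subseteq\mathbb R^d$ be a Borel set and $\mathbb Y=\{-1,1\}$. We assume:

* **A0** The sample $\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d., with input distribution $P_X$ and regression function $f_*(x)=\mathbb E[Y\mid X=x]$.

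Given a class $\mathcal F$ of measurable maps $\mathbb X\to[-1,1]$, consider
$$H_0:\quad f_*=f\quad(P_X\text{-a.e.})\quad\text{for some } f\in\mathcal F .$$
A test is a measurable function $\varphi$ of the sample with values in $[0,1]$, which gives the probability of rejection. Fix $\alpha\in(0,1)$. The test is *exact* if $\mathbb E\varphi=\alpha$ for every $P_X$ and every $f_*\in\mathcal F$.

In classical terms these are similar tests [4]. Wijsman [5] and Linnik [6] studied them in exponential families with constrained parameters. McCormack [7] recently gave a polynomial criterion for the existence of unbiased tests on a fixed finite alphabet. For logistic regression with continuous inputs it is known that conditional tests degenerate, because the sufficient statistic determines the labels. The available general methods are approximate [8] or conservative [9].

Our basic objects are conditional moment restrictions that hold for all parameter values. In econometrics they are known from functional differencing [10], [11]. For binary panels with an unknown intercept, Chamberlain [12] singled out the logistic link when there are two periods. Further links were found for longer panels [10], [13]. We allow restrictions of every length and general model classes.

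Our main contribution is to settle the existence of exact composite tests and their optimal local slope (Theorems 1 and 2), and to compute the answers for parametric models. Existence forces a rigid algebraic form, even for links that are only assumed to be continuous and monotone (Theorems 3 and 4). In rational models, and for a dense family of links, exactness costs no first-order power (Theorems 3 and 5). All proofs are in the appendix.

## II. Conditional Kernel Mean Embeddings of Label Blocks

### A. Identities of a Model Class

Equip $\mathbb Y^k$ with the naïve kernel $\mathbb I(y=y')$, which [1] uses for $k=1$. Its reproducing kernel Hilbert space is the Euclidean space $\mathbb R^{\mathbb Y^k}$, with basis $\{\mathbf 1_y\}$. For $x\in\mathbb X^k$ write $f(x)=(f(x_1),\dots,f(x_k))$. The conditional kernel mean embedding of $k$ labels is
$$\mu_f(x)=\sum_{y\in\mathbb Y^k}\mathbf 1_y\prod_{i=1}^k\frac{1+y_if(x_i)}2 .$$
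Every $\xi\in\mathbb R^{\mathbb Y^k}$ extends uniquely to a polynomial $\xi[v]$ on $\mathbb R^k$ that is *multi-affine*, that is, affine in each variable. We have $\langle\xi,\mu_f(x)\rangle=\xi[f(x)]$.

**Definition 1.** An *identity* of $\mathcal F$ at $x\in\mathbb X^k$ is a multi-affine polynomial $\xi$ such that $\xi[f(x)]=0$ for all $f\in\mathcal F$. A bounded measurable $\psi:\mathbb X^k\times\mathbb Y^k\to\mathbb R$ is *balanced of order $k$* if $\psi(x,\cdot)$ is an identity at $x$ for every $x$.

The identities at $x$ form the orthogonal complement of $\operatorname{span}\{\mu_f(x):f\in\mathcal F\}$. Let $\Pi(x)$ be the orthogonal projection onto them. Our only general condition on the class is the following.

* **A1** There is a countable $\mathcal F_0\subseteq\mathcal F$ such that $\{f(x):f\in\mathcal F_0\}$ is dense in $\{f(x):f\in\mathcal F\}$ for all $k$ and $x\in\mathbb X^k$.

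Then $\Pi$ is Borel, by Gram–Schmidt orthogonalization. A1 holds whenever $f(x)$ depends continuously on a Euclidean parameter.

### B. Hull and Tangent Space

**Definition 2.** The *hull* $\mathcal H=\mathcal H(\mathcal F,P_X)$ consists of the measurable $f:\mathbb X\to[-1,1]$ such that, for every $k$ and $P_X^k$-a.e. $x$, all identities at $x$ vanish at $f(x)$.

Now fix $f_0\in\mathcal F$ with $|f_0|<1$ a.e. Let $\mathcal L$ be the Hilbert space with the Fisher inner product
$$\langle g,h\rangle_0=\int\frac{gh}{1-f_0^2}\,dP_X .$$

**Definition 3.** The *tangent space* $\mathcal T$ at $f_0$ consists of the $g\in\mathcal L$ such that, for every $k$ and $P_X^k$-a.e. $x$, all identities $\xi$ at $x$ satisfy $\nabla\xi[f_0(x)]\cdot g(x)=0$.

Lemma 1 shows that $\mathcal T$ is a closed subspace. We write $g^\perp$ for the component of $g$ orthogonal to it.

## III. Exact Tests of Composite Hypotheses

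### A. Detectable Alternatives

We first define the *projected kernel test* (PKT). It has $L=\lfloor n/4\rfloor$ rounds. Let $k_j$ be one plus the exponent of 2 in $j$, so that $\sum_{j\le L}2k_j\le n$. In round $j$, take two fresh blocks $(X,Y)$ and $(X',Y')$ of $k_j$ observations each, and compute
$$Z_j=e^{-\|X-X'\|^2}\,\big\langle\Pi(X)\mathbf 1_Y,\ \Pi(X')\mathbf 1_{Y'}\big\rangle\in[-1,1].$$
Toss a coin that shows heads with probability $(1+Z_j)/2$. Finally, apply the randomized binomial test of size $\alpha$ for fair coins, rejecting when there are many heads. Reducing an unbiased estimate of a squared distance to a binomial test follows Lehmann [14].

**Theorem 1.** *Assume A0 and A1.*

1. *If $f_*\in\mathcal H$, then every exact test has power exactly $\alpha$, for every $n$.*
2. *The PKT is exact, and its power is at least $\alpha$ under every distribution, for every $n$.*
3. *If $f_*\notin\mathcal H$, then the type II error probability of the PKT is at most $e^{-cn}$ for some $c>0$ and all large $n$.*

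By the Borel–Cantelli lemma, the PKT is strongly consistent outside the hull.

Call $\mathcal F$ *exactly testable under $P_X$* if some exact test has power different from $\alpha$ at $(P_X,f_*)$ for some $f_*$. For atomless $P_X$ this is equivalent to
$$P_X^k\{x:\Pi(x)\ne0\}>0\quad\text{for some }k. \tag{1}$$
Necessity follows from Theorem 1. For sufficiency, take a countable family of $\mathbb Y$-valued functions that realizes every labeling of every finite set. Under (1), one of its members lies outside $\mathcal H$.

**Remark 1.** Part 1 also holds for unbiased tests of level $\alpha$, provided that some distribution with atomless inputs violates $H_0$. Mix a vanishing amount of that distribution into a finitely supported null distribution. The mixture violates $H_0$, so by continuity the test rejects with probability $\alpha$ under the null distribution. The proof of Part 1 uses nothing more.

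### B. Optimal Local Power

Regression functions $f_n$ form a *local sequence with direction $h$* if $\sqrt n(f_n-f_0)\to h$ in $\mathcal L$. The score of a block of observations in direction $h$ is
$$S_h=\sum_i s_h(X_i,Y_i),\qquad s_h(x,y)=h(x)\frac{y-f_0(x)}{1-f_0(x)^2}.$$
Let $\mathbb E_0$ denote expectation under $(P_X,f_0)$. The *slope* of a test in direction $g$ is $n^{-1/2}\mathbb E_0[\varphi S_g]$. It is the derivative at $t=0$ of the power along $f_0+tg/\sqrt n$.

The direction of interest may depend on the unknown $f_0$, so the user supplies an estimator $\hat g_n$ of it. The next condition affects only the power.

* **B1** Under $(P_X,f_0)$ we have $\|\hat g_n-g\|_0\to0$ in probability, for some $g\in\mathcal L$.

Let $G$ be standard normal, with distribution function $\Phi$ and upper $\alpha$-quantile $z_\alpha$. Let $C$ be either $(z_\alpha,\infty)$ or $\{z:|z|>z_{\alpha/2}\}$.

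**Theorem 2.** *Assume A0 and A1. For every $g\in\mathcal L$, every sequence of exact tests satisfies*
$$\limsup_{n\to\infty}\ n^{-1/2}\,\mathbb E_0[\varphi_nS_g]\le\Phi'(z_\alpha)\,\|g^\perp\|_0 . \tag{2}$$
*Conversely, there are tests $\varphi_n$, depending only on $\mathcal F$, $C$ and the estimator, that are exact for every $n$ and consistent against every $f_*\notin\mathcal H$. Whenever B1 holds with $g^\perp\neq0$, their power along any local sequence with direction $h$ converges to*
$$\mathbb P\big(G+\langle h,g^\perp\rangle_0/\|g^\perp\|_0\in C\big). \tag{3}$$
*In that case the one-sided tests attain equality in (2).*

Suppose that every element of $\mathcal T$ is the direction of a local sequence within $\mathcal F$. Apply the Neyman–Pearson lemma to the null direction $t(g-g^\perp)$ and the alternative direction $tg$, where $t>0$. It shows that no tests of level $\alpha$, exact or otherwise, have limiting power above $\Phi(t\|g^\perp\|_0-z_\alpha)$; see [15, Ch. 15]. The one-sided tests in (3) reach this bound. In this situation we call them *efficient*.

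## IV. Parametric Model Classes

### A. Analytic Models

* **A2** $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^p$ and $\mathbb X$ are open and connected, and $(\theta,x)\mapsto f_\theta(x)\in(-1,1)$ is real analytic.

**Definition 4.** The model is *linear-fractional* if, for some finite $N$, there are analytic maps $a,b:\mathbb X\to\mathbb R^N$ and $u:\Theta\to\mathbb R^N$ such that $\langle b,u\rangle\not\equiv0$ and
$$f_\theta(x)\,\langle b(x),u(\theta)\rangle=\langle a(x),u(\theta)\rangle . \tag{4}$$
It is *rational* if $u$ can be chosen polynomial.

**Theorem 3.** *Assume A0 and A2, and let $P_X$ be absolutely continuous.*

1. *If the model is not linear-fractional, then every exact test has power $\alpha$ against every $f_*$, for every $n$.*
2. *If it is linear-fractional, then every member of $\mathcal H$ equals $\langle a,u_*\rangle/\langle b,u_*\rangle$ a.e., for some $u_*\in\mathbb R^N$. The PKT is consistent against all other functions.*
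3. *If it is rational and $P_X$ has compact support in $\mathbb X$, then $\mathcal T=\operatorname{span}\{\partial f_\theta/\partial\theta_j:j\le p\}$ at $f_0=f_\theta$, for all $\theta$ outside a Lebesgue null set that does not depend on $P_X$. At these parameters the tests of Theorem 2 are efficient.*

Rationality matters in Part 3. The family $\theta x^{(1)}+e^\theta x^{(2)}$, on a small domain, has the same identities as the linear model with two free coefficients. Its tangent space therefore has dimension two.

### B. Generalized Linear Models

A *link* is a continuous nondecreasing map $\sigma:\mathbb R\to[-1,1]$. Let $\mathbb X=\mathbb R^d$ and
$$\mathcal F_\sigma=\{\sigma\circ s:\ s\text{ is affine on }\mathbb R^d\}.$$
This class describes a linear system observed through a binary quantizer, where $\sigma$ is determined by the noise distribution. A link is *piecewise rational* if finitely many knots divide $\mathbb R$ into intervals on each of which it is a rational function.

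**Theorem 4.** *Assume A0, let $\sigma$ be a link, and let $P_X$ be absolutely continuous.*

1. *If $\mathcal F_\sigma$ is exactly testable under $P_X$, then every open interval contains an open subinterval on which $\sigma$ is rational. The same holds for every subclass satisfying A1 that contains all functions $\sigma(\theta_0+\theta_1x^{(j)})$ of one fixed coordinate.*
2. *If $\sigma$ is analytic off a finite set, then $\mathcal F_\sigma$ is exactly testable under $P_X$ if and only if $\sigma$ is piecewise rational.*

A bounded rational function has the same limit at $-\infty$ and $+\infty$. Hence **no nonconstant link that is analytic on $\mathbb R$ admits a nontrivial exact test under continuous inputs**. This covers logistic, Gaussian, Student and Gumbel noise, and Part 2 also excludes Laplace noise. For $d\ge2$ the same conclusion applies to the hypothesis that one slope coefficient is zero. By Remark 1, every level-$\alpha$ test of these hypotheses whose power exceeds $\alpha$ at some continuous input distribution is biased.

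Arbitrarily close to these links the situation is reversed.

* **A3** The link is strictly increasing. Knots $\kappa_1<\dots<\kappa_q$ divide $\mathbb R$ into closed intervals $I_0,\dots,I_q$. On $I_l$ the link equals a Möbius function $\sigma_l$, that is, a ratio of two affine functions. The values $\sigma_l(\infty)\in\mathbb R\cup\{\infty\}$ are distinct.

The softsign link $t/(1+|t|)$ satisfies A3. Moreover, every link is a uniform limit of links satisfying A3. To see this, interpolate a strictly increasing approximation on a fine grid and attach two Möbius tails. Each interior piece has a spare parameter, which can be used to separate the values $\sigma_l(\infty)$.

Let $s^0,e_1,\dots,e_r$ be affine functions, with $e_1,\dots,e_r$ linearly independent. A general linear hypothesis on the coefficients has the form $\mathcal S=s^0+\operatorname{span}\{e_1,\dots,e_r\}$.

**Theorem 5.** *Assume A0 and A3, and let $\mathcal F=\{\sigma\circ s:s\in\mathcal S\}$. Let $P_X$ be absolutely continuous with bounded support, and let $s_*$ be affine and nonconstant. Then $\sigma\circ s_*\in\mathcal H$ if and only if $s_*\in\mathcal S$. In that case the tangent space at $\sigma\circ s_*$ is*
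$$\mathcal T=\operatorname{span}\{\sigma'(s_*)\,e_j:\ j\le r\}.$$
*In particular, the hypothesis that one coefficient has a given value has tests that are exact for every $n$ and every input distribution. For all $P_X$ and $s_*$ as above, these tests are consistent if $s_*\notin\mathcal S$ and efficient if $s_*\in\mathcal S$.*

Inverting the two-sided tests gives a confidence set for one coefficient whose coverage is exactly $1-\alpha$, whatever the other coefficients and the input distribution are.

## V. An Example

The simulations in [1] use uniform inputs on $(-1,1)$ and a model with a mixing weight $\pi$ and a scale $\lambda$, which can be written as
$$f_{\pi,\lambda}(x)=\frac{\pi e^{4x/\lambda}-(1-\pi)}{\pi e^{4x/\lambda}+(1-\pi)}=\tanh\Big(\frac12\log\frac{\pi}{1-\pi}+\frac{2x}{\lambda}\Big).$$
There each pair $(\pi,\lambda)$ is tested exactly. The three natural composite hypotheses behave differently.

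If $\lambda$ is specified and $\pi$ is unknown, the model is rational, with $u=(\pi,1-\pi)$. This agrees with the existence of the classical test conditional on $\sum_iY_i$.

If $\pi$ is specified and $\lambda$ is unknown, the model is not linear-fractional. Otherwise Step 2 of Appendix D, with $x_0=0$, would make $\tanh$ rational. Thus every exact test of a value of $\pi$ is powerless under these inputs. The same follows for every exact test of the whole model.

## VI. Conclusions

The multi-affine identities of a model class determine which alternatives exact tests can detect and how fast their power can grow locally. Under continuous inputs, nonzero identities exist for an analytic model only if it is linear-fractional, and for a piecewise analytic link only if it is piecewise rational. For rational models at almost every parameter, and for a dense family of links, nuisance parameters can be removed exactly without losing first-order power.

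The results have limits. Our tests are randomized, their efficiency is pointwise and asymptotic, and we make no claim about computational cost. Existence is proved for all piecewise rational links, but efficiency only under A3. The negative results concern exact and unbiased tests, and they leave conservative tests available.

## Appendix

### A. Proof of Theorem 1

*Part 1.* We use the polarization argument of Halmos [16]. Let $\varphi$ be exact, and let $\bar\varphi$ be its average over all permutations of the observations. For $f\in\mathcal F$, the function
$$R_f(x)=\langle\bar\varphi(x,\cdot)-\alpha,\ \mu_f(x)\rangle$$
is symmetric on $\mathbb X^n$, and $\int R_f\,dP_X^n=0$ for every $P_X$.

Take $P_X$ proportional to $\sum_it_i\delta_{x_i}$. We obtain a polynomial in $t$ that vanishes on the positive orthant. Its coefficient of $t_1\cdots t_n$ is $n!\,R_f(x)$. Hence $R_f\equiv0$, which means that
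$$\bar\varphi-\alpha\ \text{ is balanced}. \tag{5}$$
If $f_*\in\mathcal H$, it follows that $\mathbb E[\bar\varphi\mid X_1,\dots,X_n]=\alpha$ a.s. Thus $\mathbb E\varphi=\mathbb E\bar\varphi=\alpha$.

*Parts 2 and 3.* Put $\rho(x)=\Pi(x)\mu_{f_*}(x)$. In a round with $k_j=k$,
$$\mathbb EZ_j=\delta_k:=\iint e^{-\|x-x'\|^2}\langle\rho(x),\rho(x')\rangle\,dP_X^k(x)\,dP_X^k(x').$$
The Gaussian kernel has a strictly positive Fourier transform. So $\delta_k\ge0$, with equality if and only if $\rho=0$ a.e.

The coins are therefore independent, fair under $H_0$, and never biased towards tails. This proves Part 2.

If $f_*\notin\mathcal H$, then some $\delta_k$ is positive, and at least $\lfloor L/2^k\rfloor$ rounds use this $k$. The expected number of heads exceeds $L/2$ by a positive multiple of $L$, while the critical value is $L/2+O(\sqrt L)$. Hoeffding's inequality gives Part 3. ∎

### B. Proof of Theorem 2

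For a statistic $\psi$ of order $k$, let $\partial_i\psi$ be half the difference between its values at $y_i=1$ and $y_i=-1$. Since $\psi$ is affine in each label,
$$\mathbb E_0[\psi S_h\mid X]=\mathbb E_0\Big[\sum_ih(X_i)\,\partial_i\psi\,\Big|\,X\Big]=\nabla\psi(X,\cdot)[f_0(X)]\cdot h(X). \tag{6}$$
Put $D(\psi,h)^2=k^{-1}\mathbb E_0(\psi-S_h)^2$.

**Lemma 1.** *A function $h\in\mathcal L$ belongs to $\mathcal T$ if and only if $\mathbb E_0[\psi S_h]=0$ for all balanced $\psi$. Moreover, $\inf_\psi D(\psi,g^\perp)=0$, where $\psi$ ranges over the balanced statistics of all orders.*

*Proof.* Necessity follows from (6). For sufficiency, let $\dot\mu(x)$ be the coordinatewise product of $\mu_{f_0}(x)$ and $S_h(x,\cdot)$. Choosing $\psi=\Pi\dot\mu/(1+\|\Pi\dot\mu\|)$ gives $\Pi\dot\mu=0$ a.e. By (6), this says that $h\in\mathcal T$.

If $\psi$ is balanced, then $\mathbb E_0[\psi\mid X]=0$. Hence $\mathbb E_0[\psi\mid X_i,Y_i]=s_{h_i}(X_i,Y_i)$ for some $h_i\in\mathcal L$. With $h_\psi=\sum_ih_i$ we have $\mathbb E_0[\psi S_h]=\langle h_\psi,h\rangle_0$.

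The functions $h_\psi$ form a linear space, because orders can be equalized by adding unused arguments. Its orthogonal complement is $\mathcal T$. Thus $\mathcal T$ is closed, and $g^\perp$ is a limit of functions $h_\psi$.

For $K\ge k$, let $\Psi_K$ be $K$ times the average of $\psi$ over all ordered $k$-tuples of distinct observations from a block of length $K$. This statistic is balanced, and its Hájek projection is $S_{h_\psi}$. The Hoeffding decomposition [15, Chs. 11–12] gives $\mathbb E_0(\Psi_K-S_{h_\psi})^2=O(1)$. So $D(\Psi_K,h_\psi)\to0$, and the triangle inequality finishes the proof. ∎

**The upper bound.** By (5) and Lemma 1, $\mathbb E_0[\varphi_nS_g]=\mathbb E_0[\varphi_nS_{g^\perp}]$. We may assume $g^\perp\ne0$. Set $\Delta_n=S_{g^\perp}/(\sqrt n\,\|g^\perp\|_0)$, computed from the whole sample. Then
$$\mathbb E_0[\varphi_n\Delta_n]\le\alpha z_\alpha+\mathbb E_0(\Delta_n-z_\alpha)_+\to\Phi'(z_\alpha)$$
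by the central limit theorem and uniform integrability. This is (2).

**Step 1: choosing a balanced statistic.** Consider the statistics $\Pi(x)w(x)$ of all orders, where the coordinates of $w$ are rational linear combinations of indicators of rational boxes. Enumerate them as $\psi_1=0,\psi_2,\dots$, with orders $k^{(1)}=1,k^{(2)},\dots$. Since $\Pi(x)$ is a contraction that fixes identities, they are $L_2$-dense among the balanced statistics under every distribution.

Let $\ell=\log n$ and $n'=\lfloor\sqrt n\rfloor$. Set aside three groups of $n'$ observations. From the first group compute the estimator $\hat g$ and clip it to $[-\ell,\ell]$. Clipping preserves B1.

The candidates are the $\psi_j$ for which $j$, $k^{(j)}$ and $\sup|\psi_j|$ are all at most $\ell$. For each candidate, split the second group into blocks of length $k^{(j)}$. Let $V_j$ and $U_j$ be the block averages of
$$\psi_j^2/k^{(j)}\qquad\text{and}\qquad\sum_i\hat g(X_i)\,\partial_i\psi_j/k^{(j)} .$$
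Let $\hat\psi$ be the first candidate that maximizes $2U_j-V_j$. Denote its order by $\hat k$ and its value of $V_j$ by $\hat V$.

All averaged terms are bounded by $\ell^2$. By Chebyshev's inequality, the averages are within $o_P(1)$ of their conditional means, uniformly over the candidates. By (6), the conditional mean of $2U_j-V_j$ is $\|\hat g\|_0^2-D(\psi_j,\hat g)^2$. Also,
$$|D(\psi,\hat g)-D(\psi,g)|\le\|\hat g-g\|_0,\qquad D(\psi,g)^2=D(\psi,g^\perp)^2+\|g-g^\perp\|_0^2$$
for every balanced $\psi$. Every $\psi_j$ is eventually a candidate, so Lemma 1 yields
$$D(\hat\psi,g^\perp)\to0\quad\text{and}\quad\hat V\to\|g^\perp\|_0^2\quad\text{in probability}. \tag{7}$$

**Step 2: making the test exact.** We use pathwise hedging with the heat equation, as in [17], [18]. Split the remaining observations into $L=\lfloor(n-3n')/\hat k\rfloor$ blocks. Put $\varepsilon=1/\ell$ and
$$\eta_j=\frac{\hat\psi(\text{block }j)}{\sqrt{n(\hat V+\varepsilon)}},\qquad \zeta_j=\sum_{i\le j}\eta_i,\qquad t_j=\sum_{i\le j}\eta_i^2 .$$
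Always $|\eta_j|\le\delta:=\ell^{3/2}/\sqrt n$. Let $\tau$ be the first $j$ with $t_j\ge1$, or $L$ if there is none. For large $n$ we have $t_\tau\le1+\delta^2\le1+\varepsilon/2$. Define
$$Q(z,t)=\mathbb P\big(z+\sqrt{1+\varepsilon-t}\;G\in\sqrt{1+\varepsilon}\;C\big),\qquad M=\alpha+\sum_{j\le\tau}Q_z(\zeta_{j-1},t_{j-1})\,\eta_j .$$

We have $Q(0,0)=\alpha$ and $Q_t+Q_{zz}/2=0$. For $t\le1+\varepsilon/2$, the derivatives of $Q$ in $z$ up to order four are $O(\varepsilon^{-2})$. Taylor's formula therefore gives
$$|Q(z+\eta,t+\eta^2)-Q(z,t)-Q_z(z,t)\,\eta|\le c\,\ell^2|\eta|^3$$
at each step, with an absolute constant $c$. Summing, for every sample,
$$|M-Q(\zeta_\tau,t_\tau)|\le2c\,\ell^2\delta . \tag{8}$$

For $n\ge n_0(\alpha)$, the right side is at most $\varepsilon\min(\alpha,1-\alpha)$. Then $\varphi'=\varepsilon\alpha+(1-\varepsilon)M$ takes values in $[0,1]$. Under every distribution in $H_0$, each $\eta_j$ has conditional mean zero given the groups set aside and the earlier blocks. Hence $\mathbb EM=\alpha$, and $\varphi'$ is exact.

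**Step 3: adding consistency.** Let $\varphi''$ be the PKT of size $1/n$ on the third group. Enlarge $n_0$ so that $1/n_0<\alpha$. Put $\varphi_n=\alpha$ for $n<n_0$, and otherwise
$$\varphi_n=\varphi''+(1-\varphi'')\,\varphi'\,\frac{\alpha-1/n}{\alpha(1-1/n)} .$$
Since $\varphi'$ and $\varphi''$ are independent, $\varphi_n$ is exact. The critical value of $\varphi''$ exceeds half its number of rounds by $O(\sqrt{n'\log n})=o(n')$. So Appendix A gives consistency outside $\mathcal H$.

**Step 4: local power.** Work under $(P_X,f_0)$, and let $\mathbb E'$ denote expectation given the groups set aside. The sum of $\hat\psi-S_{g^\perp}$ over the blocks has conditional second moment at most $nD(\hat\psi,g^\perp)^2$. Only $o(n)$ observations lie outside the blocks. Hence (7) gives $\zeta_L-\Delta_n\to0$ in probability.

By (7), $\mathbb E't_L\to1$, and the conditional variance of $t_L$ is at most $\delta^2\,\mathbb E't_L$. Thus $\mathbb E'|t_L-1|\to0$ and $t_\tau\to1$ in probability. Moreover,
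$$\mathbb E'(\zeta_L-\zeta_\tau)^2=\mathbb E'(t_L-t_\tau)\le\mathbb E'|t_L-1| .$$
The boundary of $C$ is finite and $\Delta_n$ is asymptotically normal. Together with (8), this shows that
$$\varphi_n-\mathbb I(\Delta_n\in C)\to0\quad\text{in probability}. \tag{9}$$

A local sequence has likelihood ratio $\prod_i\big(1+s_{h_n}(X_i,Y_i)/\sqrt n\big)$, where $h_n\to h$ in $\mathcal L$. Its logarithm is $S_h/\sqrt n-\|h\|_0^2/2+o_P(1)$. Contiguity, (9) and Le Cam's third lemma [15, Ch. 6] give (3). For the one-sided tests, (9) and uniform integrability of $S_g/\sqrt n$ give equality in (2). ∎

### C. Proof of Theorem 3

We repeatedly use the following fact.

**(F)** If $r+1$ independent copies of a random vector are a.s. linearly dependent, then the vector lies a.s. in a fixed subspace of dimension at most $r$.

Otherwise each new copy would leave the span of the previous ones with positive probability.

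**Lemma 2.** *Let $\Theta$ and $\mathbb X$ be open, and let $f_\theta(x)$ be jointly continuous. Suppose that, for some $k$, nonzero identities exist on a subset of $\mathbb X^k$ of positive Lebesgue measure. Then there are maps $a,b,u$, an open ball $U\subseteq\Theta$ and a set $E\subseteq\mathbb X$ of positive measure such that (4) holds and $\langle b,u\rangle\ne0$ on $U\times E$. The coordinates of $u$ are polynomials in finitely many functions $\theta\mapsto f_\theta(x_i)$. Those of $a$ and $b$ are polynomials in finitely many functions $f_{\theta_j}$, with $\theta_j\in\Theta$.*

*Proof.* Take the least such $k$. By Fubini's theorem, there is an $x'\in\mathbb X^{k-1}$ without nonzero identities such that $(x',x)$ has a nonzero identity for all $x$ in a set $E$ of positive measure. Put $N=2^{k-1}$ and $u(\theta)=\mu_{f_\theta}(x')$, with $u=1$ if $k=1$. The vectors $u(\theta)$ span $\mathbb R^N$.

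For $x\in E$, the vectors $(u(\theta),-f_\theta(x)u(\theta))$ span a proper subspace of $\mathbb R^{2N}$. A basis of it can be chosen using rational parameters. There are countably many choices of such parameters and of a nonzero maximal minor. After shrinking $E$, we may assume that one choice works throughout $E$.

Cramer's rule now gives a nonzero vector $(a(x),b(x))$ orthogonal to this subspace, with coordinates of the stated form. This is (4). We have $b(x)\ne0$, since otherwise $a(x)$ would be orthogonal to every $u(\theta)$. So $\langle b(x),u(\cdot)\rangle$ has no zero on some rational ball. Shrinking $E$ once more makes this ball independent of $x$. ∎

*Part 1.* If the model is exactly testable, then (1) holds and Lemma 2 applies. The resulting maps are analytic, so (4) extends from $U\times E$ to $\Theta\times\mathbb X$.

*Part 2.* Put
$$c_\theta(x)=a(x)-f_\theta(x)b(x),\qquad W_\theta=\operatorname{span}\{c_\theta(x):x\in\mathbb X\},\qquad r=\max_\theta\dim W_\theta .$$
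By (4), $W_\theta\perp u(\theta)$. For $x\in\mathbb X^r$ define the exterior product
$$w(x,v)=\bigwedge_{i=1}^r\big(a(x_i)-v_ib(x_i)\big),$$
which is multi-affine in $v$ and equals 1 if $r=0$. The coordinates of
$$\big(a(x_0)-v_0b(x_0)\big)\wedge w(x,v) \tag{10}$$
are identities at $(x_0,x)$. If $f_*\in\mathcal H$, then by (F) the vector $a-f_*b$ lies $P_X$-a.e. in a subspace $W_*$ of dimension at most $r$.

Suppose that $b(x)\in W_*$ for all $x$. Then $a(x)\in W_*$ on a set of positive measure, and hence everywhere. For almost every $\theta$ we have both $\dim W_\theta=r$ and $\langle b(\cdot),u(\theta)\rangle\not\equiv0$. For such a $\theta$ we get $W_*=W_\theta\perp u(\theta)$, which is a contradiction.

So there is a $u_*\perp W_*$ with $\langle b,u_*\rangle\not\equiv0$. This analytic function is nonzero a.e., and $\langle a-f_*b,u_*\rangle=0$ holds $P_X$-a.e.

*Part 3.* For almost every $x$, the function $f_\theta(x)$ is rational in $\theta$. Thus we can choose $x^*\in\mathbb X^r$ such that $\omega(\theta)=w(x^*,f_\theta(x^*))$ is rational and not identically zero.

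We use generic smoothness [19, Lecture 14]: at a general point, the image of the differential of a rational map is the Zariski tangent space of the closure of its image. Apply this to $(t,\theta)\mapsto t\,\omega(\theta)$. For every $\theta_0$ outside a null set, with $\omega_0=\omega(\theta_0)$, the following then hold:

* $\omega_0\ne0$ and $\langle b(\cdot),u(\theta_0)\rangle\not\equiv0$.
* The differentials at $\omega_0$ of the homogeneous polynomials vanishing on $\omega(\Theta)$ have common kernel $\operatorname{span}\{\omega_0,\partial_1\omega(\theta_0),\dots,\partial_p\omega(\theta_0)\}$.

Let $\Omega$ be the symmetric $m$-linear form of one of these polynomials. Whenever $\omega(\theta)\neq0$, every $w(x,f_\theta(x))$ is a multiple of $\omega(\theta)$. Such $\theta$ are dense, so
$$\Omega\big(w(x^1,v^1),\dots,w(x^m,v^m)\big) \tag{11}$$
is an identity on $m$ disjoint groups of variables.

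Let $g\in\mathcal T$. Write $w(x,f_{\theta_0}(x))=\lambda(x)\omega_0$. The function $\lambda$ is analytic and $\lambda(x^*)=1$, so it is nonzero a.e. Define
$$\gamma(x)=\lambda(x)^{-1}\,\nabla_vw(x,f_{\theta_0}(x))\cdot g(x).$$
Tangency to (11) says that $\sum_{i\le m}\Omega(\gamma(X^i),\omega_0,\dots,\omega_0)=0$ a.s., for independent blocks $X^i$. The summands are i.i.d., so each of them vanishes a.s.

Finitely many forms $\Omega$ determine the common kernel. Hence, for a.e. $x$,
$$\gamma(x)=\beta_0\,\omega_0+\sum_j\beta_j\,\partial_j\omega(\theta_0),$$
with coefficients depending on $x$. By tangency to (10) and Fubini's theorem, we can fix one such $x$ for which
$$c_{\theta_0}(x_0)\wedge\gamma(x)=g(x_0)\;b(x_0)\wedge\omega_0\quad\text{for a.e. }x_0 .$$

On the other hand, differentiating $c_\theta(x_0)\wedge\omega(\theta)=0$ gives
$$c_{\theta_0}(x_0)\wedge\partial_j\omega(\theta_0)=\partial_jf_{\theta_0}(x_0)\;b(x_0)\wedge\omega_0 .$$
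For a.e. $x_0$, the vector $b(x_0)$ is not orthogonal to $u(\theta_0)$, so $b(x_0)\wedge\omega_0\ne0$. Therefore $g=\sum_j\beta_j\,\partial_jf_{\theta_0}$ a.e.

The reverse inclusion follows by differentiating the identities in $\theta$. Compact support ensures that these derivatives lie in $\mathcal L$ and are directions of local sequences in $\mathcal F$. ∎

### D. Proof of Theorem 4

*Part 1.* Identities of a class are also identities of its subclasses. So we may work with $f_\theta(x)=\sigma(\theta_0+\theta_1x)$ for scalar $x$. By (1), there is a bounded open interval $J$ such that nonzero identities exist on a subset of $J^k$ of positive Lebesgue measure.

Given an open interval $I$, apply Lemma 2 with $\mathbb X=J$ and
$$\Theta=\{\theta:\ \theta_1>0,\ \theta_0+\theta_1\bar J\subset I\}.$$
For $\theta\in U$, put $c_\theta=a-f_\theta b$ and $W_\theta=\operatorname{span}\{c_\theta(x):x\in E\}$. Then $W_\theta\perp u(\theta)$, so $b(x)\notin W_\theta$ for $x\in E$. If $w$ is the exterior product of a basis of $W_\theta$, the relation $c_\theta(x)\wedge w=0$ gives
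$$f_\theta(x)=\frac{\langle a(x)\wedge w,\ b(x)\wedge w\rangle}{\|b(x)\wedge w\|^2}\qquad(x\in E). \tag{12}$$

**Step 1: $\sigma$ is analytic on a subinterval of $I$.** This step is in the spirit of the regularity theory of functional equations [20]. Since $\sigma$ is monotone, $a$ and $b$ are differentiable a.e. Before forming $W_\theta$, remove a null set from $E$ so that each remaining point is a density point of $E$ at which $a$ and $b$ are differentiable.

Let $r=\max_{\theta\in U}\dim W_\theta$. If $r=0$, then (12) does not depend on $\theta$, and $\sigma$ is constant on an interval.

Otherwise choose $x_1,\dots,x_r\in E$, and shrink $U$, so that the vectors $c_\theta(x_i)$ form a basis of $W_\theta$ throughout $U$. Put $v(\theta)=(f_\theta(x_i))_{i\le r}$. Their exterior product is a polynomial in $v(\theta)$. Hence the right side of (12) is differentiable in $x$ at $x_i$, with derivative $R_i(v(\theta))$. Here $R_i$ is a fixed rational function whose denominator does not vanish at $v(\theta)$.

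Thus $f_\theta$ has this derivative at $x_i$ along $E$. Since $x_i$ is a density point, every nearby $x$ lies between two points of $E$ that are within $o(|x-x_i|)$ of $x$. By monotonicity, the derivative along $E$ is an ordinary derivative. For fixed $\theta_1$ we obtain
$$\frac{\partial v_i}{\partial\theta_0}=\sigma'(\theta_0+\theta_1x_i)=\frac{R_i(v)}{\theta_1},\qquad i\le r .$$
Solutions of analytic differential equations are analytic, which proves the claim.

**Step 2: analyticity implies rationality.** Replace $I$ by the subinterval from Step 1, and apply Lemma 2 afresh. Now $a$, $b$ and $c_\theta$ are analytic on $J$. Fix $x_0\in J$. A linear functional annihilates $c_\theta$ on $E$ if and only if it annihilates all its derivatives at $x_0$. So these derivatives span $W_\theta$.

Choose $t_0$ such that $\theta(\beta)=(t_0-\beta x_0,\ \beta)$ lies in $U$ for an interval of values $\beta$. Along this segment,
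$$\partial_x^jf_{\theta(\beta)}(x_0)=\beta^j\sigma^{(j)}(t_0).$$
By the Leibniz rule, every derivative of $c_{\theta(\beta)}$ at $x_0$ is a polynomial in $\beta$.

Select derivatives that form a basis at a point of the segment where $\dim W_{\theta(\beta)}$ is largest. They remain a basis on a subinterval, and their exterior product $w(\beta)$ is a polynomial in $\beta$. For $x_1\in E\setminus\{x_0\}$, formula (12) now shows that $\sigma(t_0+\beta(x_1-x_0))$ is rational in $\beta$ on that subinterval.

*Part 2.* Necessity follows from Part 1 by analytic continuation on each piece.

For sufficiency, suppose that there are $q$ knots and that the pieces have degree at most $m$. Fix $x\in\mathbb X^k$. The $qk$ hyperplanes $\{s:s(x_i)=\kappa_l\}$ divide the $(d+1)$-dimensional parameter space into $O(k^{d+1})$ faces.

On each face, clearing denominators makes $\mu_{\sigma\circ s}(x)$ a scalar multiple of a vector of polynomials in $s$, of degree at most $mk$. Such vectors span a space of dimension $O(k^{d+1})$. So all the embeddings together span a space of dimension $O(k^{2d+2})$, uniformly in $x$. For large $k$ this is less than $2^k$, and (1) holds. ∎

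### E. Proof of Theorem 5

Put $f_*=\sigma\circ s_*$. Write $\sigma_l^{-1}=A_l/B_l$ with affine $A_l$ and $B_l$. The function $B_l$ has no zero on $\sigma(I_l)$.

Call $x^*$ *regular* if $s_*(x^*)$ is not a knot and $x^*$ is a Lebesgue density point of $\{dP_X/dx>0\}$. Then $P_X$-a.e. point is regular.

**Step 1: eliminating the other pieces.** Let $x^*$ be regular, with $s_*(x^*)\in I_m$. We claim that, for some $k'$ and for $x'$ in a subset of $\mathbb X^{k'}$ of positive probability, there is a multi-affine $K$ such that
$$K[f_*(x')]\neq0,\qquad K[\sigma\circ s(x')]=0\ \text{ for every affine } s \text{ with } s(x^*)\notin I_m . \tag{13}$$

Choose finitely many open cones with vertex $x^*$ such that, for each unit vector $\nu$, one of them satisfies $\langle\nu,x-x^*\rangle\ge\|x-x^*\|/2$ throughout. By the density property, every cone contains closed balls of positive probability arbitrarily close to $x^*$. We use only balls that $s_*$ maps into $I_m$.

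In each cone choose an *outer* ball. Let $\rho>0$ be the least distance of these balls from $x^*$, and put $\Lambda=2(\kappa_q-\kappa_1)/\rho$. In each cone also choose an *inner* ball, on which $\Lambda\|x-x^*\|$ is less than half the length of every bounded piece.

Suppose that $s(x^*)\in I_l\setminus I_m$. Then $s$ maps one of these balls into a single piece other than $I_m$. This is clear for constant $s$. Otherwise there are three cases.

* If $I_l$ is unbounded, then the outer ball in one of the directions $\pm\nabla s$ is mapped into $I_l$.
* If $I_l$ is bounded and $\|\nabla s\|\ge\Lambda$, then those two outer balls are mapped into $I_q$ and $I_0$. At least one of these pieces differs from $I_m$.
* If $I_l$ is bounded and $\|\nabla s\|<\Lambda$, then the inner ball in the direction of the farther endpoint of $I_l$ is mapped into $I_l$.

For each ball and each $l\ne m$, take $d+2$ fresh points $x_i'$ in the ball. Form the determinant with rows
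$$\big(B_l(v_i),\ B_l(v_i)\,x_i'^{\top},\ A_l(v_i)\big).$$
It is multi-affine, and it vanishes at $\sigma\circ s$ whenever $s$ maps the ball into $I_l$.

At $f_*$ this determinant is nonzero for almost every choice of the points. Indeed, $B_l(f_*)\ne0$ a.e. By A3, the Möbius map $\sigma_l^{-1}\circ\sigma_m$ does not fix $\infty$, so it is not affine. Hence the rational functions $1,x^{(1)},\dots,x^{(d)}$ and $\sigma_l^{-1}\circ\sigma_m\circ s_*$ are linearly independent.

The determinants use disjoint variables, so their product $K$ is multi-affine. It satisfies (13).

**Step 2: the hull and the tangent space.** Let $x_0,\dots,x_r$ be regular, with $s_*(x_i)\in I_{m_i}$. Write $e=(e_1,\dots,e_r)$. Let $\xi[v]$ be the determinant with rows
$$\big(B_{m_i}(v_i)\,e(x_i),\ \ A_{m_i}(v_i)-s^0(x_i)B_{m_i}(v_i)\big).$$
It vanishes at $\sigma\circ s$ if $s\in\mathcal S$ and $s(x_i)\in I_{m_i}$ for all $i$.

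Let $K_i$ be the polynomial from (13) for $x_i$, on fresh variables. Then $\xi K_0\cdots K_r$ is an identity of $\mathcal F$. On a set of additional points of positive probability, all the factors $K_i$ are nonzero at $f_*$.

If $f_*\in\mathcal H$, Fubini's theorem therefore gives $\xi[f_*(x)]=0$ for a.e. $x$. Equivalently,
$$\det\big(e(x_i),\ s_*(x_i)-s^0(x_i)\big)_{i=0}^r=0\quad\text{a.e.}$$
By (F) and the linear independence of the $e_j$, we get $s_*\in\mathcal S$. The converse is immediate.

Now let $s_*\in\mathcal S$ and $g\in\mathcal T$. Since $\xi[f_*(x)]=0$, tangency to the same product gives $\nabla\xi[f_*(x)]\cdot g(x)=0$ for a.e. $x$. Dividing by the nonzero factors $B_{m_i}(f_*(x_i))$ yields
$$\det\big(e(x_i),\ g(x_i)/\sigma'(s_*(x_i))\big)_{i=0}^r=0\quad\text{a.e.}$$
By (F), $g\in\operatorname{span}\{\sigma'(s_*)e_j\}$. The reverse inclusion follows by differentiating the identities along $s_*+te_j$ at regular points.

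**Step 3: efficiency.** The link is Lipschitz, and $|f_*|$ is bounded away from 1 on the support of $P_X$. By dominated convergence, $\sigma\circ(s_*+s/\sqrt n)$ is a local sequence with direction $\sigma'(s_*)s$, for every affine $s$. Hence every element of $\mathcal T$ is the direction of a local sequence within $\mathcal F$.

To test the coefficient of $x^{(j)}$, where $x^{(0)}=1$, take $g=\sigma'(s_*)x^{(j)}$. By Step 2, $g^\perp\ne0$. Let $\hat f_n$ be a universally $L_2$-consistent regression estimator [21], and put
$$\hat g_n=\sigma'\big(\sigma^{-1}(\hat f_n)\big)\,x^{(j)},$$
with the value 0 where this is undefined. The function $\sigma'\circ\sigma^{-1}$ is bounded, and it is a.s. continuous at $f_*(X)$. So B1 holds by bounded convergence, and Theorem 2 provides the required tests. ∎
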